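# Paying Without Learning: Bounded Transfers in the Self-Reinforcing Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a market that is unable to learn a contribution nevertheless pay it? Erlic (2026) shows that one history of a strongly reinforced market cannot consistently reveal any nonconstant contribution functional. This paper determines which functionals equal, at every parameter value, the expectation of a bounded payment based on that complete history. The market has fixed verified inputs, a compact parameter set, and known feedback of order $m^\rho$ after $m$ rewards, with $\rho>1$. A functional is payable exactly when it is a sum of terms, one for each possible winner, each with mixed Hölder–Zygmund smoothness $2(\rho-1)$ in that winner's gaps to its rivals. With $d$ identified input loadings, the least order of ordinary smoothness that guarantees payability is $2d(\rho-1)$. A bounded tax can therefore remove positional rent exactly in expectation when the loadings are identified and contribution is measured by counterfactual market share. With $n$ affinely independent input profiles and parameters that include a neighborhood of zero, Vickrey's marginal contribution is payable if and only if $\rho\le 1+1/(2(n-1))$.

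**Keywords:** cumulative advantage; comparison budget; unbiased estimation; Pólya urn; mixed smoothness; taxation

**JEL classifications:** C13; C18; D31; D83; H21

## 1. Introduction

A tax authority opens the file of a market that has tipped. It has the inputs of every firm and the order of every sale. It wants to leave the winner what its inputs earned and collect the remainder. Its statisticians report that the file will never settle the matter. The authority then makes a smaller request. It will accept an assessment that is wrong in this history, provided that the assessment is bounded and is right on average over the histories that could have occurred, whatever the true contribution may be.

The statisticians' report is a theorem of Erlic (2026). When the total probability of allocations going against the leader is finite, different contribution parameters give mutually absolutely continuous laws, and consistent estimation is impossible. He calls that total the comparison budget and calls the unrealized histories shadow futures. Le Goff and Soulier (2017) had established a failure of single-path estimation for a two-color urn. Neither result decides the smaller request, which is the one that matters to a risk-neutral firm before the contest begins.

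This paper proves three things. First, in logit markets with bounded input differences, a polynomial tail bound on the comparison budget forces every bounded payment to have a smooth expectation. Second, under known polynomial reinforcement, the attainable expectations can be described completely, along with the size of the required payment up to constant factors. Third, the description separates familiar notions of merit. When the loadings are identified, counterfactual market share can always be paid. Pay for the margin over the best rival has a sharp threshold, which becomes more restrictive as rivals are added.

The closest mathematical precedent concerns simulation with a coin of unknown bias (Keane and O'Brien, 1994; Nacu and Peres, 2005). Holtz, Nazarov, and Peres (2011) show that Hölder smoothness of noninteger order $\kappa$ corresponds to a number of tosses with tail of order $K^{-\kappa/2}$ at interior biases. They also prove that Zygmund smoothness is necessary at integer orders. There, as in sequential binomial estimation (Girshick, Mosteller, and Savage, 1946), the statistician chooses when to stop an independent sample. Here the market chooses. Its draws are dependent, and each rival supplies a different amount of evidence, with a law that depends on the unknown parameter. The characterization below covers integer orders and any number of agents. I know of no earlier characterization of this kind for a strongly reinforced urn.

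Several ingredients are borrowed. The exponential clocks are Rubin's (Davis, 1990). Tails of losers' reward counts were found by Oliveira (2009) and, jointly for several losers, by Gottfried and Grosskinsky (2024). Dividing one term of a series by the probability of selecting it is the device of Rhee and Glynn (2015), whose selection probabilities are known. Removing Gaussian noise from a smooth function without bias appears in Stefanski (1989). In mechanism design, Crémer and McLean (1988) and McAfee and Reny (1992) ask a related question about which expected transfers a correlated signal can generate.

## 2. The Market and Its Payable Schedules

There are $n\ge2$ agents and a contribution parameter $\beta\in\mathbb R^d$. In Erlic's general model, reward $t+1$ goes to agent $i$ with conditional probability

$$p_{it}(\beta)=\frac{\exp(x_{it}^\top\beta+s_{it})}{\sum_j\exp(x_{jt}^\top\beta+s_{jt})}. \tag{1}$$

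I take the profiles $x_{it}$ and states $s_{it}$ to be known functions of the past recipients, with $\|x_{it}-x_{jt}\|\le D_X$. Residual contestability is $\varepsilon_t(\beta)=1-\max_ip_{it}(\beta)$. The comparison budget is $B_\infty(\beta)=\sum_t\varepsilon_t(\beta)$.

The main results concern his strongly reinforced market with polynomial feedback. Profiles are fixed, $N_i(t)$ counts the rewards of agent $i$ starting from zero, and

$$p_{it}(\beta)=\frac{e^{x_i^\top\beta}g_{N_i(t)}}{\sum_je^{x_j^\top\beta}g_{N_j(t)}},\qquad c(1+m)^\rho\le g_m\le C(1+m)^\rho,\qquad \rho>1. \tag{2}$$

The positive sequence $g$ is known and need not be monotone. Almost surely one agent, the winner, receives all but finitely many rewards.

Fix a compact set $\Theta\subset\mathbb R^d$. A *payment* is a bounded measurable function $\tau$ of the complete sequence of recipients. It may take either sign. A schedule $\psi:\Theta\to\mathbb R$ is *payable* if some payment satisfies

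$$\mathbb E_\beta\tau=\psi(\beta)\qquad\text{for every }\beta\in\Theta. \tag{3}$$

Its *liability* $\mathcal L(\psi)$ is the infimum of $\|\tau\|_\infty$ over such payments. In statistical terms, a payable schedule is one with a bounded unbiased estimator.

Two notions of smoothness are needed. Write $\Delta_hf(y)=f(y+h)-f(y)$. The Hölder–Zygmund class $\Lambda^\kappa$, for $\kappa>0$, consists of the bounded continuous functions with $\|\Delta_h^rf\|_\infty\le C\|h\|^\kappa$, where $r>\kappa$ is an integer. For noninteger $\kappa$ this is the usual Hölder class. The class $\Lambda^1$ contains every bounded Lipschitz function.

The mixed class $\mathcal S^\sigma$ requires order $\sigma$ in all coordinates simultaneously. Let $\Delta_{j,h}$ be the difference in coordinate $j$, and fix an integer $r>\sigma$. A continuous function belongs to $\mathcal S^\sigma$ if

$$\|f\|_{\mathcal S}=\max_{S}\ \sup_{h_j\ne0}\ \frac{\big\|\big(\prod_{j\in S}\Delta_{j,h_j}^r\big)f\big\|_\infty}{\prod_{j\in S}|h_j|^\sigma}<\infty. \tag{4}$$

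The maximum is over all sets $S$ of coordinates, including the empty set. Neither class depends on the choice of $r$. From now on,

$$\sigma=2(\rho-1).$$

## 3. The Payability Theorem

Erlic bounds Fisher information by the comparison budget. Applied at complex parameter values, the same bound controls derivatives of every order.

**Proposition 1 - Comparison controls roughness.** *In model (1), suppose that $\mathbb P_\beta(B_\infty(\beta)>b)\le Cb^{-\alpha}$ for some $\alpha>0$, all $b>0$, and all $\beta$ in a bounded open set. On each compact subset of that set, the expectation of any payment $\tau$ agrees with a function in $\Lambda^{2\alpha}$ whose norm is at most a constant times $\|\tau\|_\infty$.*

Histories with budget near $b$ have probability at most of order $b^{-\alpha}$, and their likelihoods vary on the scale $b^{-1/2}$. A bounded payment can therefore produce a feature of width $h$ only with height $O(h^{2\alpha})$. Appendix B gives the proof. Market (2) satisfies the hypothesis with $\alpha=\rho-1$, as Appendix C shows.

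The total budget does not record whose comparisons it contains. Resolving two gaps at once requires two rivals to stay in the contest, which is much rarer than one rival staying. The exact answer must track the rivals separately. For each possible winner $w$, define the vector of gaps

$$y^w(\beta)=\big((x_j-x_w)^\top\beta\big)_{j\ne w}\in\mathbb R^{n-1}.$$

**Theorem 1 - Exact payability.** *In market (2), with $\Theta$ compact, a schedule $\psi$ is payable if and only if*

$$\psi(\beta)=\sum_{w=1}^nf_w\big(y^w(\beta)\big)\quad\text{on }\Theta,\qquad\text{for some }f_1,\dots,f_n\in\mathcal S^{\sigma}(\mathbb R^{n-1}). \tag{5}$$

*Moreover, there is a constant $C$, depending only on the market, $\Theta$, and $r$, such that*

$$C^{-1}\inf\sum_w\|f_w\|_{\mathcal S}\ \le\ \mathcal L(\psi)\ \le\ C\inf\sum_w\|f_w\|_{\mathcal S}, \tag{6}$$

*where the infimum is over the representations (5).*

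**Proof.** Given a payment $\tau$, let $f_w$ be its expectation on the event that $w$ wins, viewed as a function of the gaps. Appendix C proves that $\|f_w\|_{\mathcal S}\le C\|\tau\|_\infty$. This gives necessity and the first inequality. Conversely, for each $f_w\in\mathcal S^\sigma$, Appendix D constructs a payment bounded by $C\|f_w\|_{\mathcal S}$ whose expectation is $f_w$ throughout a prescribed cube of gaps. Take the cube to contain $y^w(\Theta)$ and add the $n$ payments. ∎

The construction divides the schedule by scale. A rival that loses after about $4^k$ rewards reveals its gap to within about $2^{-k}$, and such a loss has probability of order $2^{-\sigma k}$. The part of the schedule that varies on scale $2^{-k}$ is paid on this event, magnified by a factor of order $2^{\sigma k}$. Different scales use disjoint events, so their liabilities do not accumulate. This is why the theorem holds at the critical smoothness itself.

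## 4. What Shadow Futures Can Pay For

Call the loadings *identified* if the differences $x_j-x_n$ span $\mathbb R^d$. Theorem 1 then assigns a price, measured in derivatives, to each input.

**Corollary 1 - The derivative count.** *In market (2), suppose that the loadings are identified and that the compact set $\Theta$ has nonempty interior. Every function in $\Lambda^\kappa(\mathbb R^d)$ is payable on $\Theta$ if and only if $\kappa\ge2d(\rho-1)$.*

In particular, each coordinate of $\beta$ has a bounded unbiased estimator from one history, although it has no consistent estimator.

With one input, the necessary and sufficient orders of ordinary smoothness coincide.

**Corollary 2 - One input.** *In market (2), let $d=1$ and $\Theta=[-1,1]$, and suppose that the $x_i$ are not all equal.*

1. *The payable schedules are exactly the restrictions of $\Lambda^{\sigma}(\mathbb R)$. The class is unchanged if payments may use any fixed number of independent copies of the market.*
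2. *As $h\to0$, the least liability needed to pay an expected $0$ when $\beta\le-h$ and an expected $1$ when $\beta\ge h$ has exact order $h^{-2(\rho-1)}$.*
3. *Suppose that $\rho<3/2$. For probability measures $\mu,\mu'$ on $\Theta$, the total variation distance between $\int\mathbb P_\beta\,d\mu$ and $\int\mathbb P_\beta\,d\mu'$ is within constant factors of the optimal transport cost between $\mu$ and $\mu'$ for the cost $|\beta-\beta'|^{2(\rho-1)}$.*

Appendix E proves both corollaries. The first part of Corollary 2 limits what replication achieves. Additional markets reduce sampling error, but when $\rho>3/2$ no fixed number of them supports a bounded payment with expectation $\max(\beta,0)$.

Payments can be assessed along the way. At date $t$, evaluate $\tau$ as though the latest recipient will receive every later reward. This provisional assessment obeys the same bound and equals $\tau$ once monopoly has begun. It is almost surely revised only finitely often. The exact identity (3) applies to the final assessment.

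## 5. Merit-Separating Taxation in Expectation

Let $Y_i$ be the long-run market share of agent $i$, which is one if $i$ wins and zero otherwise. Let $c_i(\beta)$ be the expected contribution assigned to that agent. Erlic's merit-separating tax must equal reward minus contribution on each record. Call a tax $\tau_i$ *merit-separating in expectation* if

$$\mathbb E_\beta[Y_i-\tau_i]=c_i(\beta)\qquad\text{for every }\beta\in\Theta. \tag{7}$$

Consider two definitions of contribution. The *counterfactual share* is the probability that $i$ wins, less the probability that it would win if $x_i$ were replaced by a fixed baseline profile. The *Vickrey margin*, following Vickrey (1961), is the amount by which $i$ raises the best quality on offer:

$$c_i(\beta)=\max_jx_j^\top\beta-\max_{j\ne i}x_j^\top\beta. \tag{8}$$

**Theorem 2 - Which rents can be taxed in expectation.** *Consider market (2) with $\Theta$ compact.*

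1. *If the loadings are identified and contribution is the counterfactual share, a bounded tax satisfying (7) exists for every $\rho>1$.*
2. *Suppose that $x_1,\dots,x_n$ are affinely independent, zero is interior to $\Theta$, and contribution is the Vickrey margin. A bounded tax satisfying (7) exists if and only if*

$$\rho\le1+\frac1{2(n-1)}. \tag{9}$$

**Proof.** Since $Y_i$ is bounded, such a tax exists exactly when $c_i$ is payable. Winning probabilities are infinitely differentiable in the gaps by (C1) below. A smooth cutoff and Corollary 1 give the first claim.

The margin (8) is a Lipschitz function of the $n-1$ gaps $y^n$. If $(n-1)\sigma\le1$, then after a cutoff it belongs to $\Lambda^{(n-1)\sigma}$, which is contained in $\mathcal S^\sigma$ by Lemma A. Theorem 1 makes it payable.

Now suppose that it is payable and $(n-1)\sigma>1$. Put $\theta_j=x_j^\top\beta$. Both sides of (5) depend only on differences of the $\theta_j$. By affine independence, (5) therefore holds for all $\theta$ near zero in $\mathbb R^n$.

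For $n\ge3$, choose $\sigma'\le\sigma$ with $1/(n-1)<\sigma'<1$. Each $f_w$ belongs to $\mathcal S^{\sigma'}$, for which first differences may be used. Apply $\prod_{j=1}^n\Delta_{j,h}$ at $\theta=0$, with $h>0$. The differences in the coordinates $j\ne w$ bound the $w$th term of (5) by $O(h^{(n-1)\sigma'})=o(h)$. In (8), the second maximum is annihilated because it does not involve $\theta_i$. The first gives

$$h\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}=(-1)^{n+1}h,$$

a contradiction. For $n=2$, choose $\sigma'\le\sigma$ in $(1,2)$. Second differences of (5) are then $o(h)$, while the centered second difference of $\max(y,0)$ at zero is $h$. ∎

The threshold is $3/2$ for two agents and $5/4$ for three. For any fixed superlinear exponent, enough rivals with independent profiles make the Vickrey margin unpayable. Near a tie, the margin depends jointly on every gap, and contests in which all rivals persist are too rare to finance it.

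The theorem also separates Erlic's two obstacles. When position is latent, his gauge transformation leaves the law of the history unchanged. It therefore leaves every expected payment unchanged, and averaging cannot help. When position is known, a finite comparison budget prevents learning but still permits the tax in part 1.

## 6. Conclusion

Under known polynomial reinforcement, the expected payments available from one history form an explicit smoothness class. Its order is set by the feedback exponent, and its mixed structure reflects how rarely several rivals persist together. When the loadings are identified, every smooth contribution schedule on a compact parameter set can be paid.

These are existence results. The constants in (6) may be large, and a payment that is correct in expectation can be far from the contribution in the history that occurs. The theorem determines which commitments an authority can make in advance. Erlic's result continues to govern what it can know afterward.

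# Technical Appendix

Appendix A collects the facts needed about smoothness. Appendix B proves Proposition 1. Appendices C and D prove the two directions of Theorem 1, and Appendix E proves the corollaries.

### Notation

Constants $C$ may change between lines, and $\asymp$ means equality up to positive constant factors. Let $\mathbb N=\{0,1,\dots\}$ and $|k|=\sum_jk_j$. Partition $\mathbb N$ into $I_0=\{0,1,2,3\}$ and $I_k=\{m:4^k\le m<4^{k+1}\}$ for $k\ge1$.

For a finite set $H$, write $\mathcal S(H)=\mathcal S^\sigma(\mathbb R^H)$, with $\mathcal S(\emptyset)=\mathbb R$. A function keeps its norm when it is regarded as a function of additional coordinates. The spectrum of a function is the support of its Fourier transform. I use Bernstein's inequality: if a bounded function has spectrum in $\{|\xi_j|\le A\}$, then $\|\partial_jf\|_\infty\le A\|f\|_\infty$.

## Appendix A. Smoothness Classes

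These facts are standard for mixed spaces (see Schmeisser and Triebel, 1987). Proofs are included in the form used below.

Fix an even smooth function $\chi_0$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Pi_0$ have Fourier multiplier $\chi_0(\xi)$. For $k\ge1$, let $\Pi_k$ have multiplier $\chi_0(2^{-k}\xi)-\chi_0(2^{1-k}\xi)$. For $k\in\mathbb N^H$, let $\Pi_k$ apply $\Pi_{k_j}$ in each coordinate $j$. Say that a family of smooth functions $(f_k)_{k\in\mathbb N^H}$ has *size* $A$ if

$$\|\partial^\nu f_k\|_\infty\le A\,2^{\nu\cdot k-\sigma|k|}\qquad\text{for all }k\text{ and all }\nu\in\{0,\dots,r\}^H.$$

**Lemma A.** *Put $\vartheta=(r-\sigma)/(2r)$.*

1. *If $f\in\mathcal S(H)$, then $f=\sum_k\Pi_kf$, and $(\Pi_kf)$ has size $C\|f\|_{\mathcal S}$.*
2. *If $(f_k)$ has size $A$ and $\|f_k\|_\infty\le\delta A2^{-\sigma|k|}$ for all $k$, where $0<\delta\le1$, then $\|\sum_kf_k\|_{\mathcal S}\le CA\delta^\vartheta$.*
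3. *For smooth $\chi$, $\|\chi f\|_{\mathcal S}\le C\|f\|_{\mathcal S}\max_{\nu\in\{0,\dots,r\}^H}\|\partial^\nu\chi\|_\infty$.*
4. *The class $\mathcal S^\sigma$ is independent of $r>\sigma$, decreases with $\sigma$, and contains $\Lambda^{|H|\sigma}$ when $H\ne\emptyset$.*

**Proof.** (1) For $k\ge1$, the one-dimensional multiplier equals $(e^{\mathrm i2^{-k}\xi}-1)^r\omega(2^{-k}\xi)$ for a fixed smooth, compactly supported $\omega$, because $e^{\mathrm i\xi}\ne1$ when $1/2\le|\xi|\le2$. Thus $\Pi_k$ is $\Delta^r_{2^{-k}}$ followed by convolution with a kernel of fixed $L^1$ norm. Using (4) with $S=\{j:k_j\ge1\}$ gives the bound for $\nu=0$. Bernstein's inequality gives the other bounds. The partial sums over cubes are approximate identities applied to $f$, so the series sums to $f$.

(2) In each coordinate, bound the difference either by the supremum norm or by the $r$th derivative. This gives

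$$\Big\|\prod_{j\in S}\Delta^r_{j,h_j}f_k\Big\|_\infty\le CA2^{-\sigma|k|}\min\Big\{\delta,\ \prod_{j\in S}\min(1,2^{k_j}|h_j|)^r\Big\}.$$

Use $\min(a,b)\le a^\vartheta b^{1-\vartheta}$. Since $r(1-\vartheta)>\sigma$,

$$\sum_{k\ge0}2^{-\sigma k}\min(1,2^k|h|)^{r(1-\vartheta)}\le C|h|^\sigma.$$

Summing in each coordinate proves the claim.

(3) Apply Leibniz's rule to $\chi\Pi_kf$ and use parts 1 and 2.

(4) By parts 1 and 2 and Bernstein's inequality, a bounded continuous $f$ lies in $\mathcal S^\sigma$ exactly when $\|\Pi_kf\|_\infty=O(2^{-\sigma|k|})$. This proves the first two assertions. For the last, take $r>|H|\sigma$. A mixed difference of $f\in\Lambda^{|H|\sigma}$ over a nonempty set $S$ is at most $C\min_{j\in S}\min(1,|h_j|)^{|H|\sigma}\le C\prod_{j\in S}|h_j|^\sigma$. ∎

## Appendix B. Proof of Proposition 1

Let $\|\tau\|_\infty\le1$, and fix $\beta_0$ in the open set. The inequality

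$$p_{jt}(\beta)\le e^{D_X\|\beta-\beta'\|}p_{jt}(\beta')$$

shows that, on this set, $B_\infty(\beta)\asymp B:=B_\infty(\beta_0)$ along every history.

Let $w_t$ be the leader under $\beta_0$, with ties broken by index. Under each $\mathbb P_\beta$, we have $\sum_t(1-p_{w_tt}(\beta))\le CB<\infty$ almost surely. By the conditional Borel–Cantelli lemma, the recipient is eventually always $w_t$. A history with this property is determined by a finite prefix. All these laws are therefore carried by one countable set $\mathcal M$ of such histories, each with $B<\infty$.

Let $\mathcal I_t(\beta)$ be the conditional covariance of the chosen profile. Comparing each profile with the leader's gives Erlic's bound $\operatorname{tr}\mathcal I_t\le D_X^2\varepsilon_t$. For real $\eta$,

$$\Big|\sum_jp_{jt}(\beta)e^{\mathrm ix_{jt}^\top\eta}\Big|^2=\sum_{j,l}p_{jt}p_{lt}\cos\big((x_{jt}-x_{lt})^\top\eta\big)\ge1-\eta^\top\mathcal I_t\eta\ge1-D_X^2\|\eta\|^2\varepsilon_t(\beta).$$

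Hence, when $D_X^2\|\eta\|^2<1/2$, the function $p_{jt}$ is holomorphic at $\beta+\mathrm i\eta$ and

$$|p_{jt}(\beta+\mathrm i\eta)|\le p_{jt}(\beta)\exp\big(D_X^2\|\eta\|^2\varepsilon_t(\beta)\big). \tag{B1}$$

In this region $|1-p_{w_tt}|\le C\varepsilon_t(\beta_0)$. The infinite product defining $\mathbb P_\beta(\{\omega\})$ thus extends holomorphically for each $\omega\in\mathcal M$. By (B1), its modulus is at most $e^{C\|\eta\|^2B(\omega)}\mathbb P_\beta(\{\omega\})$.

Put $\psi_k(\beta)=\mathbb E_\beta[\tau;\lfloor B\rfloor\in I_k]$, a sum over a subset of $\mathcal M$. For $\|\eta\|<c2^{-k}$ the extended sum converges absolutely, with partial sums bounded by $C4^{-\alpha k}$. It is holomorphic by Montel's theorem. Cauchy's estimates give $|\partial^\nu\psi_k|\le C_\nu2^{(|\nu|-2\alpha)k}$ on compact subsets.

Let $\zeta$ be a smooth cutoff supported in the open set and equal to one on the given compact subset. For an integer $r>2\alpha$,

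$$\Big\|\Delta_h^r\sum_k\zeta\psi_k\Big\|_\infty\le C\sum_k2^{-2\alpha k}\min(1,2^k\|h\|)^r\le C\|h\|^{2\alpha}.$$

This last summation is Bernstein's classical argument for inverse approximation theorems. ∎

## Appendix C. Clocks and Necessity in Theorem 1

### C.1 The clock construction

Fix an agent $w$, and let $R$ be the set of its rivals. Treat the gaps $y\in\mathbb R^R$ as free parameters. Put $q_w=1$ and $q_j=e^{y_j}$. With independent unit exponential variables $E_{i,m}$, define

$$S_{i,\ell}=\sum_{m<\ell}\frac{E_{i,m}}{g_m},\qquad 0\le\ell\le\infty.$$

Clock $i$ rings for the $\ell$th time at $S_{i,\ell}/q_i$. By memorylessness, the order of the rings before the first explosion has law (2).

Write $U_\ell=S_{w,\ell}$ and $U=U_\infty$. Let $\mathcal W$ be the sigma-field of clock $w$, whose law does not depend on $y$. Let $M_j(u)$ count the rings of clock $j$ by time $u$, and put $L_j=M_j(U)$. Almost surely, $w$ wins exactly when every $L_j$ is finite, and then $L_j$ is the final count of rival $j$. Given $\mathcal W$, the rivals are independent.

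Let $Y$ be $S_{i,\ell'}-S_{i,\ell}$, where $\ell\ge1$ and $2\ell\le\ell'\le\infty$. By (2),

$$\mathbb EY\asymp\ell^{1-\rho},\qquad \operatorname{Var}(Y/\mathbb EY)=O(1/\ell).$$

Minkowski's inequality bounds every moment of $Y/\mathbb EY$ uniformly, and shows that $U$ has all moments.

The characteristic function $\prod_m(1-\mathrm i\xi/g_m)^{-1}$ of $S_{i,\infty}$ decays faster than any power. Its density $\phi$ is therefore smooth, with bounded derivatives. The density is positive on $(0,\infty)$, because $S_{i,1}$ has positive density there and $S_{i,\infty}-S_{i,1}$ is arbitrarily small with positive probability. In particular,

$$\mathbb P_y(w\text{ wins})=\mathbb E\prod_{j\in R}\int_{q_jU}^\infty\phi(u)\,du \tag{C1}$$

is infinitely differentiable in $y$.

### C.2 One rival

Fix $u>0$. A path of clock $j$ on $[0,u]$ with exactly $\ell$ rings has density

$$\pi_{y_j}=g_0\cdots g_{\ell-1}\exp(\ell y_j-e^{y_j}A),\qquad A=\int_0^ug_{M_j(v)}\,dv,$$

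with respect to Lebesgue measure on the ordered ring times. I claim that, uniformly in $u$ and $y_j$,

$$\sum_{\ell\in I_k}\int|\partial_{y_j}^\nu\pi_{y_j}|\le C_\nu2^{(\nu-\sigma)k}. \tag{C2}$$

First take $\nu=0$. The case $k=0$ is trivial. For $k\ge1$, the left side is the probability that $S_{j,4^k}\le q_ju<S_{j,4^{k+1}}$. Given $(E_{j,m})_{m\ge1}$, this event confines $E_{j,0}/g_0$ to an interval of length $S_{j,4^{k+1}}-S_{j,4^k}$. The density of $E_{j,0}/g_0$ is at most $g_0$, and the mean length is $O(2^{-\sigma k})$. This proves the case $\nu=0$.

For real $\eta$ with $|\eta|\le2^{-k}$, and $\ell\in I_k$,

$$|\pi_{y_j+\mathrm i\eta}|=(\cos\eta)^{-\ell}\,\pi_{y_j+\log\cos\eta}\le e^4\pi_{y_j+\log\cos\eta}.$$

Apply Cauchy's formula on a circle of radius $2^{-k}$ and integrate over paths. This proves (C2) and justifies differentiation under the integral.

### C.3 Necessity

For a payment $\tau$ and $k\in\mathbb N^R$, put

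$$f_k(y)=\mathbb E_y[\tau;\ L_j\in I_{k_j}\text{ for all }j\in R].$$

Given $\mathcal W$, this is the integral against $\prod_j\pi_{y_j}$, with $u=U$, of a function that is bounded by $\|\tau\|_\infty$ and does not involve $y$. By (C2), the family $(f_k)$ has size $C\|\tau\|_\infty$. Its sum is $f_w(y)=\mathbb E_y[\tau;w\text{ wins}]$. Lemma A gives $\|f_w\|_{\mathcal S}\le C\|\tau\|_\infty$. ∎

### C.4 The tail of the budget

Let $F_t$ count the first $t$ rewards that do not go to $w$, and let $G_t=\sum_{t'<t}(1-p_{wt'})$. Then $G_\infty\ge B_\infty(\beta)$. Since $1-p/2\le e^{-p/2}$, the process $2^{-F_t}e^{G_t/2}$ is a supermartingale. Hence

$$\mathbb P_\beta(F_\infty\le b/4,\ G_\infty>b)\le2^{b/4}e^{-b/2}.$$

By (C2), $\mathbb P_\beta(b/4<F_\infty<\infty)\le Cb^{1-\rho}$. Summing over possible winners gives $\mathbb P_\beta(B_\infty(\beta)>b)\le Cb^{1-\rho}$, uniformly in $\beta$.

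## Appendix D. Sufficiency in Theorem 1

Keep $w$ and the clocks of Appendix C. Fix cubes $Q=[-b,b]^R$ and $Q'=[-b-1,b+1]^R$. Payments may use auxiliary coins whose law does not depend on $y$. Averaging over the coins gives an ordinary payment with the same expectation and bound.

The proof first pays a single scale approximately. It then combines the scales and finally removes the error.

### D.1 Paying one scale

Split the rivals into an *active* set $H$ and a *quiet* set $G=R\setminus H$. For $\gamma\in\mathbb N^G$, write $q^\gamma=\prod_{j\in G}q_j^{\gamma_j}$. Define

$$u_H(y)=\mathbb E\Big[\prod_{j\in H}\phi(q_jU)\prod_{j\in G}e^{-q_jg_0U}\Big].$$

By C.1, this function is smooth and strictly positive. When $G$ is empty it is, up to normalization, the constant in the joint tail formula of Gottfried and Grosskinsky (2024, Theorem 3.2).

**Lemma D1.** *Fix $H$ and $\gamma$. There is a constant $C_0$ such that, for every $\delta\in(0,1)$, there are $k_0\ge1$ and $C_1$ with the following property. Let $k\in\mathbb N^H$ have all $k_j\ge k_0$. Let $f:\mathbb R^H\to[-1,1]$ be continuous, with spectrum in $\prod_j[-2^{k_j+1},2^{k_j+1}]$. Then there is a payment $\tau$, vanishing unless $w$ wins and $L_j\in I_{k_j}$ for every $j\in H$, such that*

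$$\|\tau\|_\infty\le C_12^{\sigma|k|}, \tag{D1}$$

$$|\partial^\nu\mathbb E_y\tau|\le C_0\prod_{j\in H}2^{\nu_jk_j}\qquad(y\in Q',\ \nu\in\{0,\dots,r\}^R), \tag{D2}$$

$$|\mathbb E_y\tau-u_H(y)q^\gamma f(y_H)|\le\delta\qquad(y\in Q'). \tag{D3}$$

The order of the quantifiers matters: $C_0$ does not depend on $\delta$.

**Proof.** *Step 1: quiet rivals.* For a large integer $m_0$, put $D=U-U_{m_0}$ and $\bar D=\mathbb ED$. For $j\in G$, define

$$V_j=\frac{\gamma_j!}{\bar D^{\gamma_j}g_0\cdots g_{\gamma_j-1}}\ \mathbf 1\{M_j(U_{m_0})=0,\ L_j=\gamma_j\}.$$

Integrating over the $\gamma_j$ ring times gives

$$v_j:=\mathbb E_y[V_j\mid\mathcal W]=e^{-q_jg_0U_{m_0}}\Big(\frac{q_jD}{\bar D}\Big)^{\gamma_j}\int\exp\Big(-q_jD\sum_{m=0}^{\gamma_j}g_mz_m\Big)\,dz,$$

where $dz$ is the uniform probability measure on the simplex $\{z_m\ge0,\ \sum z_m=1\}$.

Each derivative of $y_j\mapsto\exp(-e^{y_j}A)$ is bounded uniformly over $A\ge0$. On $Q'$, therefore,

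$$|\partial_{y_j}^\nu v_j|\le C(D/\bar D)^{\gamma_j}\qquad(0\le\nu\le r), \tag{D4}$$

with $C$ independent of $m_0$. The moment bounds in C.1 show that $v_j\to q_j^{\gamma_j}e^{-q_jg_0U}$ as $m_0\to\infty$, in every $L^p$ with $p<\infty$, uniformly on $Q'$.

If $H$ is empty, $f$ is a constant and $\tau=f\prod_GV_j$ proves the lemma. Assume now that $H$ is nonempty. Below, $o(1)$ refers to $\min_jk_j\to\infty$ and is uniform in $y\in Q'$ and in $f$.

*Step 2: selecting long contests.* For $j\in H$, put

$$K_j=4^{k_j},\qquad t_j=U_{m_*K_j},\qquad D_j=U-t_j,\qquad\bar D_j=\mathbb ED_j.$$

Here $m_*$ is a fixed integer, chosen so large that for every value of $K_j$,

$$4e^{b+1}\bar D_j\le\mathbb E(S_{j,4K_j}-S_{j,2K_j}). \tag{D5}$$

This is possible because $\bar D_j\le C(m_*K_j)^{1-\rho}$. Define

$$A_j=\{K_j\le M_j(t_j)<2K_j\},\qquad a_j=\mathbb E(S_{j,2K_j}-S_{j,K_j})\asymp2^{-\sigma k_j}.$$

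Then $\mathbb P_y(A_j\mid\mathcal W)=a_jh_{K_j}(q_jt_j)$, where

$$h_K(t)=\frac1{\mathbb EY}\,\mathbb E\int_{t-Y}^t\phi_K(u)\,du,\qquad Y=S_{j,2K}-S_{j,K},$$

and $\phi_K$ is the density of $S_{j,K}$. Since $\phi_K\le g_0$, also $h_K\le g_0$. Fourier inversion and dominated convergence give $\phi_K\to\phi$ uniformly. Consequently

$$\|h_K-\phi\|_\infty\le\|\phi_K-\phi\|_\infty+\|\phi'\|_\infty\,\mathbb EY^2/\mathbb EY\longrightarrow0. \tag{D6}$$

On $A_j$, reaching $4K_j$ rings by time $U$ requires all the holding times at levels $2K_j,\dots,4K_j-1$ to fit within $D_j$. Thus

$$\mathbb P_y(L_j\ge4K_j\mid\mathcal W,A_j)\le e_j:=\mathbb P(S_{j,4K_j}-S_{j,2K_j}\le q_jD_j\mid\mathcal W). \tag{D7}$$

By (D5) and Chebyshev's inequality, $\mathbb Ee_j=o(1)$.

*Step 3: measuring the gaps.* Put $\lambda_j=\min_{m\ge K_j}g_m$ and $\mu_j=\lambda_j\bar D_j\asymp K_j$. On $A_j$, retain each ring of clock $j$ after $t_j$ with probability $\lambda_j/g_m$, where $m$ is its count just before the ring. Let $X_j$ be the number retained by time $U$, and put

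$$\hat y_j=\log\big(\max(X_j,1)/\mu_j\big).$$

Equivalently, on $A_j$, the retained rings come from a fresh Poisson process of rate $q_j\lambda_j$ started at $t_j$, and discarded rings arrive at rate $q_j(g_m-\lambda_j)$. Define this Poisson process on the whole probability space, and let $X_j^*$ be its count over duration $D_j$. Then $X_j=X_j^*$ on $A_j\cap\{L_j<\infty\}$. Given $\mathcal W$, the $X_j^*$ are independent Poisson variables with means $q_j\lambda_jD_j$, and they are independent of all the events $A_i$. A star will denote a statistic computed from $X^*$.

Define the matrix

$$\Sigma_k(y)_{ij}=2^{k_i+k_j}\Big[\operatorname{Cov}\Big(\frac{D_i}{\bar D_i},\frac{D_j}{\bar D_j}\Big)+\mathbf 1_{\{i=j\}}\frac{e^{-y_j}}{\mu_j}\Big],\qquad i,j\in H.$$

It depends only on $y_H$. It is bounded and Lipschitz on $Q'$, uniformly in $k$. I claim that

$$\big(2^{k_j}(\hat y_j^*-y_j)\big)_{j\in H}\ \text{ is within }o(1)\text{ of }\mathcal N(0,\Sigma_k(y)) \tag{D8}$$

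in the bounded Lipschitz metric on laws.

It suffices to check sequences along which $y$ and both summands of $\Sigma_k(y)$ converge. Each variable $2^{k_j}(D_j/\bar D_j-1)$ is a weighted sum of the $E_{w,m}-1$. The weights have bounded sum of squares and maximum $O(2^{-k_j})$. Lyapunov's theorem gives joint normal convergence, with covariance given by the first summand.

Given $\mathcal W$, the variables $2^{k_j}\big(X_j^*/(q_j\mu_j)-D_j/\bar D_j\big)$ are independent, centered, rescaled Poisson variables. Their variances are $4^{k_j}(D_j/\bar D_j)/(q_j\mu_j)$. Since $\mu_j\to\infty$ and $D_j/\bar D_j\to1$ in probability, their conditional characteristic function converges in probability to the normal one associated with the second summand. The two normal limits are therefore independent. Adding the two vectors and expanding the logarithm at one proves (D8).

*Step 4: removing the noise.* The function $\tilde f(z)=f((2^{-k_j}z_j)_j)$ has spectrum in $[-2,2]^H$. Fix an even, smooth, compactly supported $\chi_1$ equal to one near that cube. Let $F_\Sigma$ be obtained from $\tilde f$ by the multiplier $\chi_1(\xi)\exp(\xi^\top\Sigma\xi/2)$. For $Z\sim\mathcal N(0,\Sigma)$,

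$$\mathbb EF_\Sigma(z+Z)=\tilde f(z).$$

On bounded sets of $\Sigma$, the convolution kernel and its first derivatives in $z$ and $\Sigma$ are bounded in $L^1$. Thus $F_\Sigma(z)$ is bounded and Lipschitz in $(z,\Sigma)$, uniformly in $f$.

Let $\bar y$ be the point of $[-b-1,b+1]^H$ nearest to $\hat y$, and define

$$\Phi=F_{\Sigma_k(\bar y)}\big((2^{k_j}\hat y_j)_{j\in H}\big).$$

By (D8), $\bar y^*-y_H\to0$ in probability. The Lipschitz bounds and (D8) then give

$$|\Phi|,\ |\Phi^*|\le C,\qquad\mathbb E_y\Phi^*=f(y_H)+o(1). \tag{D9}$$

*Step 5: the payment.* Define

$$\tau=\tau_H\prod_{j\in G}V_j,\qquad\tau_H=\Phi\prod_{j\in H}\frac{\mathbf 1\{A_j,\ L_j<4K_j\}}{a_j}.$$

This vanishes unless $w$ wins and $L_j\in I_{k_j}$ for all $j\in H$. When $w$ wins, each of its ingredients is determined by the order of recipients and the auxiliary coins. Neither $y$ nor the clock times are used. It is therefore a payment, and (D1) holds once $m_0$ is fixed.

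Conditional independence gives

$$\mathbb E_y\tau=\mathbb E\Big[\mathbb E_y(\tau_H\mid\mathcal W)\prod_{j\in G}v_j\Big].$$

Since $|\tau_H|\le C2^{\sigma|k|}$, (C2) bounds the derivatives of $\mathbb E_y(\tau_H\mid\mathcal W)$ by $C\prod_H2^{\nu_jk_j}$. Together with (D4) and the moment bounds on $D/\bar D$, this proves (D2) with $C_0$ independent of $m_0$.

In particular, $|\mathbb E_y(\tau_H\mid\mathcal W)|\le C$. By Step 1, we can fix $m_0$, independently of $k$ and $f$, so that replacing $\prod_Gv_j$ by its limit changes $\mathbb E_y\tau$ by at most $\delta/2$. Next replace $\Phi$ by $\Phi^*$ and drop the restrictions $L_j<4K_j$. By (D7) and $h_K\le g_0$, this costs at most $C\sum_j\mathbb Ee_j=o(1)$. The resulting expectation is

$$\mathbb E_y\Big[\Phi^*\,q^\gamma\prod_{j\in H}h_{K_j}(q_jt_j)\prod_{j\in G}e^{-q_jg_0U}\Big]. \tag{D10}$$

Put $t_0=\min_{j\in H}t_j$ and

$$\Gamma(t)=q^\gamma\prod_{j\in H}\phi(q_jt)\prod_{j\in G}e^{-q_jg_0t}.$$

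The function $\Gamma$ is bounded and Lipschitz on $[0,\infty)$, uniformly on $Q'$. Also $\mathbb E(U-t_0)=o(1)$. By (D6), expression (D10) equals $\mathbb E_y[\Phi^*\Gamma(t_0)]+o(1)$.

The time $t_0$ uses only the $E_{w,m}$ with $m<m_*\min_jK_j$. It is independent of $(D_j,X_j^*)_{j\in H}$, and hence of $\Phi^*$. The last expectation therefore factors. By (D9) it equals $f(y_H)\,\mathbb E\Gamma(U)+o(1)$, and $\mathbb E\Gamma(U)=u_H(y)q^\gamma$. Taking $k_0$ large proves (D3). ∎

### D.2 Combining the scales

Lemma D1 requires high frequency in every active coordinate. Low frequencies are handled by moving the corresponding rival to the quiet set.

For a function $F$ on $Q$, let $\|F\|_Q$ be the infimum of $\|\tilde F\|_{\mathcal S}$ over its extensions $\tilde F\in\mathcal S(R)$. Fix a smooth $\zeta$ equal to one on $Q$ and supported in the interior of $Q'$. Lemma A gives, for smooth $\chi$,

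$$\|\chi f\|_Q\le\|\zeta\chi f\|_{\mathcal S}\le C\|f\|_{\mathcal S}\max_{\nu\in\{0,\dots,r\}^R}\ \sup_{Q'}|\partial^\nu\chi|. \tag{D11}$$

**Lemma D2.** *Let $H\subseteq R$, let $\chi$ be smooth on $\mathbb R^R$, and let $\epsilon>0$. There is a constant $C$ such that every $f\in\mathcal S(H)$ has a payment $\tau$ with*

$$\|\tau\|_\infty\le C\|f\|_{\mathcal S},\qquad\|\mathbb E_y\tau-\chi(y)f(y_H)\|_Q\le\epsilon\|f\|_{\mathcal S}.$$

**Proof.** Use induction on $|H|$, for all $\chi$ and $\epsilon$ at once.

The smooth function $\chi/u_H$ can be approximated on $Q'$, together with any fixed number of derivatives, by polynomials in $(q_j)_{j\in R}$. By (D11) and linearity, it suffices to treat $\chi$ equal to $u_H$ times a monomial. The factors of the monomial indexed by $H$ can be cut off and absorbed into $f$, by Lemma A(3). We may therefore assume that $\chi=u_Hq^\gamma$ with $\gamma\in\mathbb N^{R\setminus H}$, and that $\|f\|_{\mathcal S}=1$.

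Write $f_k=\Pi_kf$, so that $\|f_k\|_\infty\le C2^{-\sigma|k|}$. Take $\delta\in(0,1)$ and the corresponding $k_0$ and $C_1$ from Lemma D1. For each $k$ with all $k_j\ge k_0$, apply that lemma to a multiple of $f_k$ and rescale. This gives payments $\tau_k$ with $\|\tau_k\|_\infty\le CC_1$. Their supports are disjoint, so their sum obeys the same bound.

Index the errors $\zeta\cdot(\mathbb E_y\tau_k-\chi f_k)$ by $(k,0)\in\mathbb N^R$, and assign zero to all other indices. By (D2) and Lemma A(1), this family has a size independent of $\delta$. By (D3), its members are bounded by $C\delta2^{-\sigma|k|}$. Lemma A(2) bounds the norm of their sum by $C\delta^\vartheta$. Fix $\delta$ so that this is at most $\epsilon/2$. If $H$ is empty, the proof is complete.

Otherwise, order $H$. Let $f^{(j)}$ be the sum of those remaining $f_k$ for which $j$ is the first index with $k_j<k_0$. These blocks have spectrum in $\{|\xi_j|\le2^{k_0}\}$. Bernstein's inequality and Lemma A(2) give

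$$\|\partial_j^\ell f^{(j)}\|_{\mathcal S}\le C2^{k_0\ell}\qquad(\ell\ge0).$$

The restriction $f^{(j)}_\ell$ of $\partial_j^\ell f^{(j)}$ to $y_j=0$ satisfies the same bound in $\mathcal S(H\setminus\{j\})$. These bounds also make the Taylor series in $y_j$ converge to $f^{(j)}$, so

$$\chi f^{(j)}=\sum_{\ell\ge0}\frac{\chi\,y_j^\ell}{\ell!}\,f^{(j)}_\ell.$$

By (D11), the $\ell$th term multiplied by $\zeta$ has norm at most $C^{\ell+1}/\ell!$, where $C$ may depend on $k_0$ but not on $f$. Truncate these series at an index independent of $f$, with total error at most $\epsilon/4$.

Each of the finitely many retained terms is a fixed smooth function times a member of $\mathcal S(H\setminus\{j\})$ of bounded norm. The induction hypothesis pays them with total error at most $\epsilon/4$, using payments bounded independently of $f$. Adding all the payments proves the lemma. ∎

### D.3 Removing the error

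Apply Lemma D2 with $H=R$, $\chi=1$, and $\epsilon=1/4$. Every $f\in\mathcal S(R)$ can then be written on $Q$ as

$$f=\mathbb E_y\tau^{(1)}+f',\qquad\|\tau^{(1)}\|_\infty\le C\|f\|_{\mathcal S},\qquad\|f'\|_{\mathcal S}\le\tfrac12\|f\|_{\mathcal S}.$$

Repeat with $f'$, and continue. The payments sum uniformly to a payment $\tau$ with $\|\tau\|_\infty\le2C\|f\|_{\mathcal S}$. The remainders tend uniformly to zero. Thus $\mathbb E_y\tau=f(y)$ for every $y\in Q$. ∎

## Appendix E. Auxiliary Results

### E.1 The derivative count

Choose $d$ rivals of agent $n$ whose differences $x_j-x_n$ form a basis. Their gaps are linear coordinates for $\beta$. If $\kappa\ge d\sigma$, Lemma A(4) places every member of $\Lambda^\kappa$ in $\mathcal S^\sigma$ in those coordinates. Theorem 1 makes it payable.

For the converse, choose a unit vector $v$ outside every subspace spanned by fewer than $d$ of the differences $x_j-x_w$. Choose a smooth $\chi$ supported in the interior of $\Theta$, with integral one. Define

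$$c_\ell(\psi)=\int\chi(\beta)\psi(\beta)e^{-\mathrm i2^\ell v^\top\beta}\,d\beta.$$

Suppose that $\psi$ is payable, and expand each $f_w$ in (5) into blocks. The function $(\Pi_kf_w)\circ y^w$ is bounded by $C2^{-\sigma|k|}$ and has spectrum in

$$\Big\{\sum_{j\ne w}\xi_j(x_j-x_w):\ |\xi_j|\le2^{k_j+1}\Big\}.$$

By the choice of $v$, there are $c>0$ and $\ell_0$ such that this set is at distance at least $c2^\ell$ from $2^\ell v$ whenever fewer than $d$ of the $k_j$ exceed $\ell-\ell_0$.

For every $p$, the function $\chi$ is within $O(2^{-p\ell})$ in $L^1$ of a Schwartz function with spectrum in the ball of radius $c2^{\ell-1}$. The blocks just described therefore contribute $O(2^{-p\ell})$ in total to $c_\ell(\psi)$. Every other block has at least $d$ indices above $\ell-\ell_0$, so their supremum norms sum to $O(2^{-d\sigma\ell})$. Hence

$$c_\ell(\psi)=O(2^{-d\sigma\ell}).$$

The Weierstrass function $\psi(\beta)=\sum_{m\ge0}2^{-\kappa m}\cos(2^mv^\top\beta)$ belongs to $\Lambda^\kappa$. Rapid decay of $\hat\chi$ gives $c_\ell(\psi)=2^{-\kappa\ell-1}+O(2^{-p\ell})$ for every $p$. It is not payable when $\kappa<d\sigma$. This proves Corollary 1. ∎

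### E.2 One input

Apply Theorem 1 to a function of one nonzero gap. This bounds $\mathcal L(\psi)$ by a constant times the least $\Lambda^\sigma$ norm of an extension of $\psi$. Proposition 1 and C.4 give the reverse bound.

A fixed number of independent copies of the market, observed in rotation, is an instance of (1). Its budget is the sum of their budgets and has the same order of tail bound. Proposition 1 again places every expected payment in $\Lambda^\sigma$. This proves part 1 of Corollary 2.

A fixed smooth step, compressed into $[-h,h]$, has $\Lambda^\sigma$ norm $O(h^{-\sigma})$. Conversely, for small $h$, any schedule in part 2 takes the values $0,1,\dots,1$ at $-h,h,\dots,(2r-1)h$. Its $r$th difference there has absolute value one, so its norm is at least $(2h)^{-\sigma}$. This proves part 2.

For part 3, $\sigma<1$. Twice the total variation distance is the supremum of $\int\mathbb E_\beta\tau\,d(\mu-\mu')$ over payments bounded by one. By Kantorovich duality for the metric $|\beta-\beta'|^\sigma$, the transport cost is the supremum of $\int\psi\,d(\mu-\mu')$ over functions with $\psi(0)=0$ and $|\psi(\beta)-\psi(\beta')|\le|\beta-\beta'|^\sigma$. By the norm equivalence above, each of these two sets of schedules lies in a fixed multiple of the other, up to additive constants. The two suprema are therefore comparable. ∎
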